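# Accelerated Motzkin Rates for Linear Systems: Greedy Sampling & Momentum at the Cost of Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among row selection rules for $m$ linear equations or inequalities in $n\le m$ unknowns, Motzkin's maximum distance rule has the largest convergence constant $\lambda$. It also has the most expensive iteration, and its standard guarantee is $mn/\lambda$ operations per digit. Sampling rules give up part of the constant to reduce the cost. We show that this trade-off can be removed, and that momentum can reduce the dependence on $\lambda$ to a square root at the same time. Our randomized method needs $mn+n\sqrt{n/\lambda}$ operations per digit, up to a subpolynomial factor, including all the work of row selection. More generally, it minimizes a maximum of $m$ affine 1-Lipschitz functions over the unit ball to accuracy $\epsilon$ in $mn+n^{3/2}/\epsilon$ operations, up to such a factor. This improves the bounds $mn+m\sqrt n/\epsilon$ and $mn+m(n/\epsilon)^{2/3}+n/\epsilon^2$ known for matrix games and maximum margin classification. The method uses samples of all dyadic sizes at once. It also damps the heavy ball iteration on all time scales, so that an average residual has to be recomputed only a subpolynomial number of times.

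## 1. Introduction

We study the problem

$$\text{find } x\in\mathcal X \quad\text{subject to}\quad Ax\le b, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $m\ge n$, and $\mathcal X$ is a simple convex set. A consistent system of equations is the case in which the rows come in opposite pairs. Maximum margin classification, Chebyshev regression and ball-simplex matrix games reduce to (1) by bisection.

Projection methods for (1) differ mainly in how they choose a row. Random selection (Strohmer and Vershynin, 2009) costs $O(n)$ per step, but redundant rows can make it arbitrarily slow. Selecting the most violated row (Motzkin and Schoenberg, 1954) is insensitive to redundancy, but costs $O(mn)$ per step. Between the two lie the *Sampling Kaczmarz Motzkin* (SKM) rule (De Loera et al., 2017; Haddock and Ma, 2021) and the capped rules (Bai and Wu, 2018; Gower et al., 2021).

Morshed, Ahmad and Noor-E-Alam (2020) placed these rules in one framework and added heavy ball momentum. In their experiments an intermediate sample size with momentum is fastest, and they suggest letting the sample size vary. Their guarantees, however, are not accelerated. Momentum is much better understood when the sampling does not depend on the residuals (Lee and Sidford, 2013; Liu and Wright, 2016; Dereziński et al., 2025; Garg and Dereziński, 2026).

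This raises the question of whether one method can have the constant of the greediest rule, the square root given by momentum, and the cost per step of random selection. We prove that it can, up to a subpolynomial factor and an additive cost that is almost linear in $mn$.

### 1.1 Notation

The rows of $A$ are $a_i^T$, and $\|\cdot\|$ is the Euclidean norm. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. The average over a set or multiset $S$ is $\operatorname{av}_S$. A function is *1-smooth* if its gradient is 1-Lipschitz. A *dyadic interval* is $[k2^h,(k+1)2^h]$ with integers $k,h\ge0$. We count operations on real numbers, and a draw from a standard scalar distribution counts as one operation.

### 1.2 Outline

Section 2 reviews earlier work and summarizes the results. Section 3 fixes the setting and Section 4 gives the algorithms. Section 5 contains the convergence theory, and Section 6 applies it. Section 7 concludes. The proofs for Section 5 are in the Appendix.

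## 2. Preliminaries & Our Contributions

**Greedy sampling.** Suppose that the rows are unit vectors and that $\mathcal P=\{x:Ax\le b\}$ is nonempty. The constant of a selection rule $\mathcal R$ is the largest $\lambda_{\mathcal R}$ such that

$$\mathbb E\big[((a_i^Tx-b_i)^+)^2 \,\big|\, i\sim\mathcal R\big]\ \ge\ \lambda_{\mathcal R}\operatorname{dist}(x,\mathcal P)^2\qquad\text{for all }x. \tag{2}$$

A projection step contracts the mean squared distance by the factor $1-\lambda_{\mathcal R}$. The SKM rule takes the most violated of $\tau$ sampled rows, at cost $O(\tau n)$. We write $\lambda$ for the constant of Motzkin's rule $\tau=m$, which is positive by Hoffman's bound. Every rule satisfies $\lambda_{\mathcal R}\le\lambda$.

**Matrix games and linear programs.** The best running times that we know for (1) come from outside the projection literature. They are listed in Table 1. The closest results are those of Carmon et al. (2019, 2024).

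### 2.1 Summary of Our Contributions

| Method | Operations |
|---|---|
| Motzkin relaxation | $mn/\epsilon^2$ |
| Smoothing (Nesterov, 2005) | $mn/\epsilon$ |
| Sublinear perceptron (Clarkson et al., 2012) | $m/\epsilon^2$ |
| Variance reduction (Carmon et al., 2019) | $mn+m\sqrt n/\epsilon$ |
| Ball acceleration (Carmon et al., 2024) | $mn+m(n/\epsilon)^{2/3}+n/\epsilon^2$ |
| Interior point, for linear programs (van den Brand et al., 2021) | $mn+n^{5/2}$ |
| **Theorem 8** | $mn+n^{3/2}/\epsilon$ |

*Table 1: Cost of reaching violation $\epsilon$ for dense $A$ with unit rows, when a solution lies in the unit ball. Logarithmic factors are omitted, and a subpolynomial factor is omitted in the last row.*

**Separating the rows from the accuracy.** In our bound, $m$ does not multiply any power of $1/\epsilon$. The second term is what variance reduction costs on a square system. For $m=n^{5/4}$ and $\epsilon=n^{-3/4}$, the bound is $n^{9/4+o(1)}$, which is almost the size of the input. Every other entry of Table 1 is then at least $n^{5/2}$.

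**Accelerated Motzkin rate.** Equations and inequalities are solved in about $mn+n\sqrt{n/\lambda}$ operations per digit, without knowledge of $\lambda$ (Corollary 9).

**Damping on all time scales.** The main new device is a family of one-sided penalties on sampled rows, re-centered at dyadic times. They preserve acceleration while keeping the slacks of most rows from oscillating, including rows that were not sampled.

**Borrowed ideas.** The outer loop is an inertial proximal iteration (Alvarez, 2000), wrapped around a stochastic solver as in Lin et al. (2015). That solver and its potential function are due to Shalev-Shwartz (2016). Sampling constraints goes back to Clarkson (1995). Tracking slacks by sketches over dyadic intervals comes from van den Brand et al. (2020, 2021). We estimate matrix-vector products by the coordinate sampling of Clarkson et al. (2012), and maintain them at several scales in the spirit of Carmon et al. (2024).

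## 3. Technical Tools

**Assumptions.** We assume that $\|a_i\|\le1$ for all $i$. The set $\mathcal X$ is closed and convex, has diameter at most $R$, and admits a projection in $O(n)$ operations. Problem (1) has a solution $x^*$, and $0<\epsilon\le R$.

**Parameters.** Let $\ell=C_0+\lceil\log_2(mR/\epsilon)\rceil$, where $C_0$ is a large absolute constant, and put

$$B=2^{\lceil\sqrt{\ell\log_2\ell}\,\rceil}.$$

The symbol $\lesssim$ hides a factor $B^{O(1)}$. Let $K$ be the least positive integer with $B^K\ge R/(\epsilon\sqrt n)$. Then $\ell^3\le B$ and $\ell^K\le B^2$. Define

$$N=B^K,\quad H=1+\log_2N,\quad \Gamma=n\ell^2,\quad p=\Gamma B^2,\quad q=400KHp,\quad \mathcal E=q/2 .$$

Let $L$ be the least positive integer such that

$$2^L\ge 2m\,(\Gamma+4\mathcal E/t^2+1),\qquad\text{where } t=\frac1{40(L+1)} .$$

Thus $H$, $L$ and $1/t$ are $O(\ell)$, while $\mathcal E\lesssim n$ and $2^L\lesssim mn$.

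**Reformulation.** For $z=(x,w)\in\mathbb R^{n+1}$ let

$$r_i(z)=\tfrac12(a_i^Tx-b_i-w),\qquad \Delta(z)=\operatorname{dist}(z,\mathcal X\times\{0\}),\qquad z^*=(x^*,0).$$

The gradient $c_i$ of $r_i$ has norm at most $1/\sqrt2$. For any $x_0\in\mathcal X$, the point $(x_0,R)$ has all $r_i\le0$ and $\Delta=R$.

A *stage* starts from a point with all $r_i\le0$ and $\Delta=\rho\in[\epsilon/2,R]$. It must find a point with all $r_i\le\rho/40$ and $\Delta\le0.9\rho$. Adding $\rho/20$ to $w$ then restores $r_i\le0$, with $\Delta\le0.95\rho$. After $O(\ell)$ stages we have $\Delta\le\epsilon/2$, and the projection of $x$ onto $\mathcal X$ violates no constraint by more than $\epsilon$.

Within a stage we rescale lengths so that $\rho=1$. The diameter bound becomes $R'=R/\rho\in[1,2R/\epsilon]$. The *slack* of row $i$ is $s_i(z)=1-r_i(z)$, so $s_i(z^*)\ge1$.

**Regular samples.** Let $\mathcal H$ consist of the singletons in $\{1,\dots,m\}$ and of all index sets cut out of the points $(a_i,b_i)$ by a union of two halfspaces. A multiset $S$ of $\tau$ elements of $P\subseteq\{1,\dots,m\}$ is *regular* for $P$ if every $U\in\mathcal H$ satisfies

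$$|\operatorname{av}_S1_U-\operatorname{av}_P1_U|\le\sqrt{\Gamma/\tau},\qquad \tfrac12\tau\operatorname{av}_P1_U-\Gamma\ \le\ \tau\operatorname{av}_S1_U\ \le\ 2\tau\operatorname{av}_P1_U+\Gamma. \tag{3}$$

Suppose that $\tau=p$ and that $\psi$ is a $[0,1]$-valued function whose superlevel sets lie in $\mathcal H$. Integrating the first bound gives

$$|\operatorname{av}_S\psi-\operatorname{av}_P\psi|\le1/B. \tag{4}$$

## 4. Algorithms

A stage produces iterates $z_0,z_1,\dots$, using at most $N$ steps. We first say when slacks are recomputed, and then define the function that drives the iteration.

### 4.1 Refreshing the Slacks

For $0\le o<N$, let $\kappa$ be the largest integer in $\{0,\dots,K-1\}$ such that $B^\kappa$ divides $o$. The *window* $W_o=[o,o+B^\kappa]$ has *rank* $\kappa$.

To *refresh* a row at time $o$ means to compute $s_i(z_o)$. Let $P_o$ be the set of rows refreshed at time $o$. The window $W_o$ *owns* each of them until its next refresh. For $i\in P_o$, the relative loss of slack is

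$$e_i^o(z)=1-\frac{s_i(z)}{s_i(z_o)},\qquad\text{and we put}\quad \bar e_i^o=\max\{e_i^o,-1\}.$$

All rows are refreshed at time $0$. At time $j\ge1$ we run one *test* for each dyadic interval $[j',j]$ and each window $W_o$ containing it. For each row still owned by $W_o$, put

$$\mu_i=\Theta\,\big(e_i^o(z_j)-e_i^o(z_{j'})\big)^2,\qquad \Theta=(6H/t)^2. \tag{5}$$

The row is *flagged* with certainty if $\mu_i\ge1$. Otherwise it is flagged independently with probability $1-\exp(-\mu_i)$. A flagged row leaves its window at once. The set $P_j$ consists of the flagged rows and the rows whose window ends at $j$.

### 4.2 Greedy Sampling at All Sample Sizes

At the start of the stage, draw for each $h=1,\dots,L$ a multiset $\phi_h$ of $2^h$ independent uniform rows. If row $i$ was last refreshed at time $o\le j$, let

$$\sigma_i=\max\{1,s_i(z_o)\},\qquad \hat r_i(z)=1-s_i(z)/\sigma_i .$$

The *penalty* at time $j$ is

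$$f_j(z)=\sum_{h=1}^L\ \sum_{i\in\phi_h}\tfrac12\big((\hat r_i(z)-ht)^+\big)^2 .$$

Larger samples have larger tolerances. Up to level $L$, each increase of $\hat r_i$ by $t$ roughly doubles the expected number of positive terms of row $i$. A uniformly chosen positive term therefore favors the most violated rows.

### 4.3 Momentum with Damping

If $o<N$ and $P_o\ne\emptyset$, draw a multiset $S_o$ of $p$ independent uniform elements of $P_o$. The *damping* at time $j$ is

$$d_j(z)=\sum_{o}\ \sum_{\substack{[j',j'']\subseteq W_o\text{ dyadic}\\ j'\le j<j''}}\ \sum_{i\in S_o}\tfrac12\Big(\big(e_i^o(z)-\bar e_i^o(z_{j'})\big)^+\Big)^2 .$$

A row stays in $S_o$ even after it is flagged. There are at most $KHp$ damping terms, and each is zero at the iterate where it is introduced. Since $e_i^o(z^*)\le1$, we have

$$d_j(z^*)\le2KHp=\mathcal E/100. \tag{6}$$

Finally, let

$$F_j=\tfrac q2\Delta^2+f_j+d_j,$$

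where the first summand is regarded as $q$ copies of $\frac12\Delta^2$.

> **Algorithm 1 (one stage).** Given $z_0$, draw $\phi_1,\dots,\phi_L$ and set $v_0=0$. For $j=0,1,\dots,N$:
> 1. Run the tests, refresh $P_j$, and draw $S_j$.
> 2. If $\Delta(z_j)\le0.9$ or $j=N$, return $z_j$.
> 3. Set $y_j=z_j+v_j$. Use Algorithm 2 to compute an approximation $z_{j+1}$ of
> $$z_j^\circ=\arg\min_z\ F_j(z)+\tfrac12\|z-y_j\|^2 .$$
> 4. Set $v_{j+1}=z_{j+1}-z_j$.

With exact minimization this is the implicit heavy ball update $z_{j+1}=z_j-\nabla F_j(z_{j+1})+(z_j-z_{j-1})$.

### 4.4 The Row-Action Solver

Put $Q=1024\mathcal E/t^2+129L\Gamma$ and $Q_0=2Q+q+KHp$, so that $Q_0\lesssim n$. Let $\varphi_1,\dots,\varphi_M$ be the terms of $F_j$ together with $Q_0$ zero functions.

> **Algorithm 2.** Set $\alpha_\beta=\nabla\varphi_\beta(z_j)$ for the terms of $F_j$, and $\alpha_\beta=-\nabla F_j(z_j)/Q_0$ for the zero functions. Set $u_0=y_j$. Let $T$ be the least power of two with $T\ge\ell^3M$. For $k=0,\dots,T-1$, draw $\beta$ uniformly and set
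> $$g_\beta=\nabla\varphi_\beta(u_k)-\alpha_\beta,\qquad \alpha_\beta\leftarrow\alpha_\beta+\tfrac12g_\beta,\qquad u_{k+1}=u_k-\tfrac12g_\beta .$$
> Return $u_T$.

For tall systems most of these steps have $g_\beta=0$. The implementation in Theorem 7 skips them.

## 5. Convergence Theory

We first analyze the algorithms as written, and then show how to simulate them quickly. A *bad event* is either the draw of a sample $\phi_h$ or $S_o$ that is not regular, or an output with $\|z_{j+1}-z_j^\circ\|>2^{-\ell^2}$. For the analysis we halt at the first bad event and discard an inaccurate output. Let $z_J$ be the last iterate of the stage. Statements 2, 3, 5 and 7 concern this halted process.

**Technical results.** The first two lemmas show that a small penalty controls every row and leaves few terms near their thresholds.

**Lemma 1.** *Independent uniform draws from a fixed set $P$ form a regular sample with probability $1-e^{-\Omega(\ell^2)}$.*

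**Lemma 2.** *After the refresh at time $j$, the following hold.*

*(a) If $W_o$ owns row $i$, then $|e_i^o(z_{j'})|\le t/6$ for $o\le j'\le j$.*

*(b) If $f_j(z)\le2\mathcal E$, then $s_i(z)\ge39/40$ for all $i$.*

*(c) For every $z$, at most $512f_j(z)/t^2+129L\Gamma$ penalty terms $(h,i)$ satisfy $\hat r_i(z)\ge(h-2)t$.*

Define the energy, the drop caused by changing the function, and the loss in the proximal step by

$$\mathcal V_j=F_j(z_j)+\tfrac12\|v_j\|^2,\qquad \delta_j=F_j(z_{j+1})-F_{j+1}(z_{j+1}),$$

$$\Omega_j=F_j(z_j)-F_j(z_j^\circ)-\langle\nabla F_j(z_j^\circ),z_j-z_j^\circ\rangle+\tfrac12\|y_j-z_j^\circ\|^2\ \ge0 .$$

**Theorem 3.** *For $j\le J$, all slacks at $z_j$ are at least $39/40$, we have $\|z_j-z^*\|\le3R'$, and*

$$\mathcal V_j+\sum_{k<j}(\Omega_k+\delta_k)\le\mathcal E+j/N\le1.01\,\mathcal E. \tag{7}$$

*Every term of $F_k$ contributes a nonnegative amount to $\delta_k$. If no bad event occurs, the returned point has $\Delta\le0.9$.*

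The damping resists only decreases of slack. This is what gives (6), since a slack at $z^*$ may be much larger than the current one. The next lemma recovers control of the increases.

**Lemma 4.** *Let $e_0=0,e_1,\dots,e_{2^h}$ be real numbers, where $h<H$, and let $\bar e=\max\{e,-1\}$. Summing over the dyadic intervals $[j',j'']\subseteq[0,2^h]$, put*

$$V=\sum(e_{j''}-e_{j'})^2,\qquad D=\sum\big((\bar e_{j''}-\bar e_{j'})^+\big)^2 .$$

*Then $\min\{1,V\}\le5H^3\big(D+\min\{1,(e_{2^h})^-\}\big)$.*

**Theorem 5.** *The expected number of flags and refreshes in a stage is $\lesssim m$.*

**Remark.** Refreshing every row at every step would take $mN$ refreshes. This is the source of the term $m\sqrt n/\epsilon$ in a direct implementation, and Theorem 5 removes it.

**Lemma 6.** *A window $W_o$ can be set up in $\lesssim n|P_o|$ operations. Each of its tests then costs $\lesssim n(1+\mathbb E[\text{number of flags raised}])$ in expectation. This implementation can be coupled to agree with the tests of Section 4.1 throughout a stage, except with probability $e^{-\Omega(\ell^2)}$.*

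**Theorem 7.** *Conditionally on the past, Algorithm 2 at time $j$ is accurate to $2^{-\ell^2}$ with probability $1-e^{-\Omega(\ell^2)}$. It can be simulated, with error probability $e^{-\Omega(\ell^2)}$, at expected cost*

$$\lesssim n^2+n|P_j|+m\,\Omega_j .$$

In Lemma 6 and Theorem 7, costs are counted up to the first simulation error. These results combine into the main theorem.

**Theorem 8.** *Under the assumptions of Section 3, a randomized algorithm returns $x\in\mathcal X$ with $\max_i(a_i^Tx-b_i)\le\epsilon$ in an expected number of operations at most*

$$\Big(mn+\frac{n^{3/2}R}{\epsilon}\Big)\exp\Big(O\big(\sqrt{\ell\log\ell}\big)\Big)=\Big(mn+\frac{n^{3/2}R}{\epsilon}\Big)\Big(\frac{mR}{\epsilon}\Big)^{o(1)} . \tag{8}$$

*A single run, cut off after a number of operations of the form (8), succeeds with probability at least $1/2$.*

## 6. Special Cases Discussion

**Motzkin relaxation.** Let $\mathcal P$ and $\lambda$ be as in Section 2.

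**Corollary 9.** *Given $x_0$ and $\varepsilon\le1/2$, one can find $x$ with $\operatorname{dist}(x,\mathcal P)\le\varepsilon\operatorname{dist}(x_0,\mathcal P)$, without knowing $\lambda$, at expected cost*

$$\Big(mn+n\sqrt{n/\lambda}\Big)\,(m/\lambda)^{o(1)}\log(1/\varepsilon).$$

*Proof.* Let $\nu(x)=\max_i(a_i^Tx-b_i)^+$. Then $\sqrt\lambda\operatorname{dist}(x,\mathcal P)\le\nu(x)\le\operatorname{dist}(x,\mathcal P)$, so it suffices to halve $\nu$ a total of $\lceil\log_2(1/(\varepsilon\sqrt\lambda))\rceil$ times.

To halve it, try $k=0,1,\dots$ in turn. For each $k$, make two cut-off runs with $\epsilon=\nu(x)/2$ on the ball of radius $2^k\nu(x)$ around $x$, and check the outputs. Once $2^k\ge\lambda^{-1/2}$, the ball meets $\mathcal P$ and each $k$ succeeds with probability at least $3/4$. Up to a factor $(m/\lambda)^{o(1)}$, increasing $k$ by a further $k'$ multiplies the cutoff by $2^{k'+o(k')}$. The expected cost is therefore a convergent series of the stated size. ∎

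**SKM, capped and importance sampling.** Since $\lambda_{\mathcal R}\le\lambda$, Corollary 9 remains true with the constant of any rule in place of $\lambda$. This includes every sample size and every capped rule of Morshed et al. (2020) with single-row sketches and the Euclidean norm.

It also includes the best fixed distribution. Suppose that a system of equations admits an unknown diagonal $D\succeq0$ for which $A^TDA$ has condition number $\kappa^*$. Then $\lambda\ge1/(n\kappa^*)$, and the cost per digit is $mn+n^2\sqrt{\kappa^*}$, up to the subpolynomial factor. The method of Jambulapati et al. (2023), which computes such a $D$, multiplies the size of the input by a power of $\kappa^*$.

For equations, sketching also gives a cost of about $mn+n^\omega$, where $\omega$ is the matrix multiplication exponent (Woodruff, 2014). Our second term is smaller when $\lambda\gg n^{3-2\omega}$, and we use no fast matrix multiplication.

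**Matrix games and maximum margin.** When $\mathcal X$ is the unit ball, the next statement covers ball-simplex games. With $b=0$ it covers hard-margin classification.

**Corollary 10.** *Let $A$ and $\mathcal X$ be as in Section 3, without assuming feasibility. An $\epsilon$-minimizer of $\max_i(a_i^Tx-b_i)$ over $\mathcal X$ can be found with probability $1-\eta$, at cost (8) times $\log(2/\eta)$.*

*Proof.* The value at any point of $\mathcal X$ locates the minimum in an interval of length $R$. Bisect this interval. To test a value $\theta$, replace each $b_i$ by $b_i+\theta$ and make $O(\log(\ell/\eta))$ cut-off runs with tolerance $\epsilon/2$. Abandon any run that meets an undefined operation. A verified output has value at most $\theta+\epsilon/2$. If $\theta$ is at least the minimum, such an output is found except with probability $\eta/\ell$. At most $\ell$ tests are needed. ∎

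## 7. Conclusions

The constant of Motzkin's rule can be combined with square-root acceleration at an amortized cost close to that of random selection. The same argument improves the running time for dense ball-simplex games with many rows.

The result is asymptotic. Its subpolynomial factor is large, and the method has not been implemented. It does not exploit sparsity, and it does not show that the explicit momentum recursion with constant parameters is accelerated. It remains open whether the overhead can be made polylogarithmic and whether $mn$ can be replaced by the number of nonzero entries.

## Appendix A. Proofs

**Proof (Lemma 1).** By Sauer's lemma, halfspaces of $\mathbb R^{n+1}$ cut at most $(m+1)^{n+2}$ subsets out of $m$ points. Hence $|\mathcal H|=e^{O(n\ell)}$.

For a fixed $U$, the count $X=\tau\operatorname{av}_S1_U$ is binomial. By Hoeffding's inequality, the first bound in (3) fails with probability at most $2e^{-2\Gamma}$. Since $\mathbb Ee^{\pm X}\le\exp((e^{\pm1}-1)\mathbb EX)$, each of the other two fails with probability at most $e^{-\Gamma}$. A union bound finishes the proof. ∎

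**Proof (Lemma 2).** (a) The row has not been flagged, so by (5) each dyadic increment of $e_i^o$ is less than $t/(6H)$ in absolute value. The interval $[o,j']$ is a concatenation of at most $H$ dyadic intervals.

(b) Apply (3) to singletons. By the choice of $L$, each row occurs more than $4\mathcal E/t^2$ times in $\phi_L$. If $\hat r_i(z)\ge(L+1)t=1/40$, these copies alone give $f_j(z)>2\mathcal E$. Hence $s_i(z)\ge\frac{39}{40}\sigma_i\ge\frac{39}{40}$.

(c) Let $\tilde\sigma_i=\max\{1,s_i(z_j)\}$ and $\tilde r_i=1-s_i(z)/\tilde\sigma_i$. By (a), $|\tilde\sigma_i/\sigma_i-1|\le t/6$. So if one of $\hat r_i(z)$ and $\tilde r_i$ is at least $\theta\in[0,1]$, the other is at least $\theta-t$.

Fix $h\ge6$. The set $U=\{i:\tilde r_i\ge(h-3)t\}$ is cut out by a union of two halfspaces. Put $\pi=|U|/m$. Every counted term of level $h$ has its row in $U$, so there are at most $2^{h+1}\pi+\Gamma$ such terms.

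On the other hand, at least $2^{h-6}\pi-\Gamma$ terms of level $h-5$ have their row in $U$. Each has $\hat r_i(z)\ge(h-4)t$, and thus value at least $t^2/2$. Let $f^{(h-5)}$ be the part of $f_j(z)$ from that level. The count at level $h$ is then at most

$$128\big(2f^{(h-5)}/t^2+\Gamma\big)+\Gamma .$$

Each level $h\le5$ has at most $\Gamma$ terms. Summing over $h$ proves (c). ∎

**Proof (Theorem 3).** *Energy.* We use induction on $j$. At $z_0$ all slacks are at least one and $f_0=d_0=0$, so $\mathcal V_0=\mathcal E$.

Assume the claims up to $j$. The slack bound makes every term of $F_j$ convex and 1-smooth. Since $y_j-z_j^\circ=\nabla F_j(z_j^\circ)$, expanding $v_j=(z_j^\circ-z_j)+\nabla F_j(z_j^\circ)$ gives

$$\mathcal V_j=F_j(z_j^\circ)+\tfrac12\|z_j^\circ-z_j\|^2+\Omega_j. \tag{9}$$

The numbers $M,N,\mathcal E,R'$ are all $2^{O(\ell)}$, and $\|z_{j+1}-z_j^\circ\|\le2^{-\ell^2}$. Replacing $z_j^\circ$ by $z_{j+1}$ in the first two terms of (9) therefore changes their sum by at most $1/N$. In particular $F_j(z_{j+1})\le2\mathcal E$. Lemma 2(b) now gives the slack bound, and $\Delta(z_{j+1})\le2$ gives the distance bound.

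Next compare $F_j$ and $F_{j+1}$ at $z_{j+1}$. Expiring damping terms are nonnegative, and new ones vanish. A refresh changes $\hat r_i$ from $1-s_i/\sigma_i\ge1-s_i$ to $(1-s_i)^+$. Thus $\hat r_i$ either does not increase or becomes zero, and no penalty term increases. This proves (7) and the claim about $\delta_j$.

*Termination.* Suppose that there is no bad event and that $\Delta(z_j)>0.9$ for all $j\le N$. Then $\frac q2\Delta(z_j)^2\ge0.81\mathcal E$, so (7) gives $\|v_j\|^2\le0.4\mathcal E$. Put

$$\psi_j=\langle v_j,z_j-z^*\rangle,\qquad \chi_j=v_{j+1}-v_j+\nabla F_j(z_{j+1}).$$

Then $\|\chi_j\|\le(M+1)2^{-\ell^2}$, and

$$\psi_{j+1}=\psi_j+\langle v_j,v_{j+1}\rangle+\langle\nabla F_j(z_{j+1})-\chi_j,\ z^*-z_{j+1}\rangle .$$

By convexity and (6), the part $\frac q2\Delta^2+d_j$ contributes at most $-0.8\mathcal E$ to the last inner product. The error $\chi_j$ contributes at most $0.01\mathcal E$. Hence

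$$\psi_{j+1}\le\psi_j-\mathcal E/3+\Lambda_j,\qquad \Lambda_j=\langle\nabla f_j(z_{j+1}),z^*-z_{j+1}\rangle^+. \tag{10}$$

We charge $\Lambda_j$ to the drop $\delta_j$. Consider a penalty term with $\xi=\hat r_i(z_{j+1})-ht>0$, and put $\zeta=1-1/\sigma_i$. Both $\xi$ and $\zeta$ lie in $[0,1]$. Since $\hat r_i(z^*)\le\zeta$, the term contributes at most $\xi\zeta$ to $\Lambda_j$.

If $\zeta>0$, then $\hat r_i=e_i^o$ and $e_i^o(z_{j+1})>t$. By Lemma 2(a), the row is refreshed at time $j+1$. The refresh either makes the term zero or lowers $\hat r_i$ by $s_i\zeta\ge\zeta/2$. The term therefore contributes at least $\frac12\min\{\xi,\zeta/2\}^2\ge(\xi\zeta)^2/8$ to $\delta_j$.

By Lemma 2(c), at most $Q=O(\ell^2\mathcal E)$ penalty terms are positive at each step. The Cauchy–Schwarz inequality, (7) and $N\ge\ell^3$ give

$$\sum_{j<N}\Lambda_j\le\sqrt{9NQ\mathcal E}=O(\ell\sqrt N\,\mathcal E)\le N\mathcal E/10 .$$

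Finally, $\frac12\|z_{j+1}-z^*\|^2-\frac12\|z_j-z^*\|^2\le\psi_{j+1}$ and $\psi_0=0$. Summing (10) twice, and using $\|z_0-z^*\|\le2R'$, we get

$$0\le\tfrac12\|z_N-z^*\|^2\le2R'^2-\frac{N^2\mathcal E}{6}+\frac{N^2\mathcal E}{10}.$$

But $N^2\mathcal E\ge200R^2/\epsilon^2\ge50R'^2$, so the right side is negative. This is a contradiction. ∎

**Proof (Lemma 4).** Let $D_k$ and $U_k$ be the sums of the squared positive parts and the squared negative parts, respectively, of the increments of $\bar e$ over dyadic intervals of length $2^k$. The increments $x,x'$ over the two halves of an interval satisfy

$$x^-+x'^-\le(x+x')^-+x^++x'^+ .$$

Minkowski's inequality gives $\sqrt{U_k}\le\sqrt{U_{k+1}}+\sqrt{2D_k}$. With $\theta=\min\{1,(e_{2^h})^-\}=\sqrt{U_h}$, it follows that $\sqrt{U_k}\le\theta+\sqrt{2HD}$. Hence

$$\bar V:=D+\sum_kU_k\le5H^2(D+\theta).$$

If $e_j\ge-1$ for all $j$, then $V=\bar V$. Otherwise some $\bar e_j=-1$ is a sum of at most $H$ dyadic increments, so $H\bar V\ge1$. In both cases $\min\{1,V\}\le H\bar V$. ∎

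**Proof (Theorem 5).** Put $z_j=z_J$ for $j>J$. Consider a window $W_o$ with $o<J$ and $P=P_o\ne\emptyset$. Its sample $S=S_o$ is regular. For every $i\in P$, flagged or not, let $V_i$ and $D_i$ be the quantities of Lemma 4 for the sequence $e_i^o(z_j)$, $j\in W_o$. Let $\eta_i$ be the last value of this sequence. By Theorem 3, $\eta_i<1$, and the logarithm of any slack varies by at most $\ell$ during the stage.

*Step 1: the sampled rows.* An expiring damping term equals $\frac12((\bar e_i^o(z_{j''})-\bar e_i^o(z_{j'}))^+)^2$ and is counted in a drop $\delta_k$. Terms still present at time $J$ are counted in $\mathcal V_J$. So (7) gives

$$\sum_o\operatorname{av}_{S_o}D\le1.01\,q/p=404KH. \tag{11}$$

*Step 2: flags.* Fix $i\in P$. Its successive values $\mu_i$ in $W_o$ sum to at most $\Theta V_i$. Each is known before its test and bounds the conditional probability of a flag. The probability of a flag while the running sum is at most one is therefore at most $\mathbb E\min\{1,\Theta V_i\}$. Any other flag requires $\Theta V_i>1$. Conditionally on the history at the opening of the window,

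$$\Pr(W_o\text{ flags }i)\le2\Theta\,\mathbb E\min\{1,V_i\}. \tag{12}$$

*Step 3: from the sample to all rows.* Fix the path. Let $u$ be the combination of its dyadic increments in $W_o$ with independent standard Gaussian coefficients. Then $X_i=\langle c_i,u\rangle/s_i(z_o)$ is $\mathcal N(0,V_i)$, and

$$\tfrac14\min\{1,V_i\}\le\mathbb E_u\min\{1,X_i^2\}\le\min\{1,V_i\}.$$

For each $u$, the sets $\{i:|\langle c_i,u\rangle|>\theta s_i(z_o)\}$ belong to $\mathcal H$. Thus (4) applies to $\min\{1,X_i^2\}$, even though the path depends on $S$. Averaging over $u$ gives

$$\operatorname{av}_P\min\{1,V\}\le4\operatorname{av}_S\min\{1,V\}+4/B .$$

Apply Lemma 4 on $S$, and then (4) to $\min\{1,\eta^-\}$. This yields

$$\operatorname{av}_P\min\{1,V\}\le20H^3\big(\operatorname{av}_SD+\operatorname{av}_P\min\{1,\eta^-\}+2/B\big).$$

Since $|\log(1-\eta_i)|\le\ell$, we have

$$\min\{1,\eta_i^-\}\le2\log(1-\eta_i)+4\ell\,\eta_i^+ .$$

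Moreover $(\eta_i^+)^2\le D_i$, so $\eta_i^+\le BD_i+1/B$. By (4), $\operatorname{av}_P\eta^+\le B\operatorname{av}_SD+2/B$. Together these bounds give

$$\sum_{i\in P}\min\{1,V_i\}\le40H^3\sum_{i\in P}\log(1-\eta_i)+O(\ell^4)\Big(mB\operatorname{av}_SD+\frac{|P|}B\Big). \tag{13}$$

*Step 4: telescoping.* A window that starts strictly inside $W_o$ has lower rank and ends no later than $W_o$. Hence a row of $P_o$ is refreshed at the end of $W_o$ if the stage lasts that long, whether or not it was flagged earlier.

For a fixed row $i$, the rank-$\kappa$ windows with $i\in P_o$ therefore form *runs* of at most $B$ consecutive windows. Each run ends at a multiple of $B^{\kappa+1}$ or at the end of the stage. Let $Z_\kappa$ be the number of such runs over all rows, and let $Y_\kappa$ be the number of flags raised by rank-$\kappa$ windows.

The number $\log(1-\eta_i)$ is the change of $\log s_i$ over the window. Its sum along a run is thus at most $\ell$. Also, the sizes $|P_o|$ at rank $\kappa$ sum to at most $BZ_\kappa$. Combining (11), (12) and (13) gives

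$$\mathbb EY_\kappa\le\ell^{O(1)}\big(\mathbb EZ_\kappa+mB\big). \tag{14}$$

*Step 5: counting runs.* Clearly $Z_{K-1}\le m$. Suppose that a run of rank $\kappa<K-1$ for row $i$ starts at time $o$. Let $o'<o$ be the preceding multiple of $B^{\kappa+1}$. After the refresh at $o'$, the row belongs to a window of rank greater than $\kappa$, and that window ends after $o$. So the row was flagged out of it during $(o',o]$. There is at most one run for each pair $(i,o')$, and hence

$$Z_\kappa\le\sum_{\kappa'>\kappa}Y_{\kappa'} .$$

Downward induction in (14) bounds all $\mathbb EY_\kappa$ and $\mathbb EZ_\kappa$ by $\ell^{O(K)}mB\lesssim m$. The number of refreshes is at most $m+B\sum_\kappa Z_\kappa$. ∎

**Proof (Lemma 6).** Build a balanced binary tree on $P_o$, of depth at most $\ell$. Give each row an independent vector $\gamma_i\in\mathbb R^{\ell^4}$ with $\mathcal N(0,\ell^{-4})$ entries. Each node stores $\sum\gamma_ic_i^T/s_i(z_o)$, summed over the rows below it that are still owned. Building the tree and deleting a row cost $\lesssim n$ per row.

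The *mass* of a node in a test is $\sum\mu_i$ over those rows. Multiplying the stored matrix by $z_j-z_{j'}$ estimates the mass at cost $\lesssim n$. By the chi-square tail bound, the relative error is at most $1/(4\ell)$ except with probability $e^{-\Omega(\ell^2)}$.

Starting at the root, expand each internal node whose estimate exceeds $1/2$. Such a node has mass at least $1/3$, so $O(1+\ell\sum_i\min\{1,\mu_i\})$ nodes are visited. At a visited leaf, compute $\mu_i$ and apply the rule directly.

A visited internal node that is not expanded has mass below one. There we generate a Poisson number of proposals, with mean 2. Route each proposal to a leaf, choosing children in proportion to their estimates. Leaf $i$ is reached with a known probability

$$\pi_i\ge(1-1/(2\ell))^\ell\mu_i\ge\mu_i/2 .$$

Compute $\mu_i$ and accept with probability $\mu_i/(2\pi_i)$. The accepted counts are independent Poisson variables with means $\mu_i$, and we flag the rows with a positive count. This is exactly the law in Section 4.1. The cost bound follows because row $i$ is flagged with probability at least $\frac12\min\{1,\mu_i\}$.

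As long as the estimates are accurate, the law of the flags does not depend on the vectors $\gamma_i$. We can therefore couple the implementation to a copy of the process that is independent of these vectors. A union bound over the $2^{O(\ell)}$ pairs of a node and a test in that copy finishes the proof. ∎

**Proof (Theorem 7).** Drop the index $j$ from $F_j$, $y_j$, $z_j^\circ$ and $\Omega_j$. Let $\Psi=F+\frac12\|\cdot-y\|^2$ and $\alpha_\beta^\circ=\nabla\varphi_\beta(z^\circ)$, and put

$$\Phi_k=\|u_k-z^\circ\|^2+\sum_\beta\|\alpha_\beta-\alpha_\beta^\circ\|^2,\qquad I_k=\langle\nabla F(u_k)-\nabla F(z^\circ),u_k-z^\circ\rangle .$$

We use the standard inequality for a convex 1-smooth function,

$$\|\nabla\varphi(z)-\nabla\varphi(z')\|^2\le2\big(\varphi(z)-\varphi(z')-\langle\nabla\varphi(z'),z-z'\rangle\big). \tag{15}$$

*Convergence.* Write $\Omega=\mathcal D+\frac12\|\nabla F(z^\circ)\|^2$. By (15), the terms of $F$ contribute at most $2\mathcal D$ to $\Phi_0$. By (7), (9) and Lemma 2(c), at most $Q_0$ terms have a nonzero gradient at $z_j$ or at $z^\circ$. So the zero functions contribute

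$$\|\nabla F(z_j)\|^2/Q_0\le2\|\nabla F(z^\circ)\|^2+4\mathcal D .$$

Thus $\Phi_0\le6\Omega\le12\mathcal E$.

The algorithm maintains $u_k=y-\sum_\beta\alpha_\beta$, so $\sum_\beta g_\beta=\nabla\Psi(u_k)$. A step with index $\beta$ changes $\Phi$ by

$$\tfrac12\|\nabla\varphi_\beta(u_k)-\alpha_\beta^\circ\|^2-\tfrac12\|\alpha_\beta-\alpha_\beta^\circ\|^2-\langle g_\beta,u_k-z^\circ\rangle .$$

By (15), $\sum_\beta\|\nabla\varphi_\beta(u_k)-\alpha_\beta^\circ\|^2\le I_k$. The mean change is therefore at most $-(\Phi_k+I_k)/(2M)$. With $G_k=\mathbb E[\Phi_k+I_k]$, we obtain

$$\mathbb E\Phi_T\le e^{-\ell^3/2}\Phi_0,\qquad \sum_kG_k\le2M\Phi_0. \tag{16}$$

Markov's inequality gives the accuracy claim. Convexity also gives

$$\Psi(u_k)-\Psi(z^\circ)\le\Phi_k+I_k,\qquad F(u_k)\le2\mathcal E+\Phi_k+I_k. \tag{17}$$

*Movement.* We have $\sum_\beta\|g_\beta\|^2\le2(\Phi_k+I_k)$. For $k\ge k_0$, convexity and (17) show that step $k$ increases $\mathbb E\|u_k-u_{k_0}\|^2$ by

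$$\frac1M\,\mathbb E\Big[\langle\nabla\Psi(u_k),u_{k_0}-u_k\rangle+\tfrac14\sum_\beta\|g_\beta\|^2\Big]\le\frac{G_{k_0}+G_k}M. \tag{18}$$

Shift the dyadic intervals of lengths $1,2,\dots,T$ by one independent uniform element of $\{0,\dots,T-1\}$. Keep those that end in $(0,T]$, truncate them at $0$, and call them *cells*.

An untruncated cell of length $2^h$ starts at any given time with probability at most $2^{-h}$. By (16) and (18), the squared displacements of $u$ over these cells have expected sum at most $4\Phi_0$. The truncated cell of that scale adds at most $4\Phi_0$, because $\mathbb E\|u_k-z^\circ\|^2\le\Phi_0$. Hence

$$\mathbb E\sum_{\text{cells}}\|\text{displacement}\|^2=O(\ell\,\Omega). \tag{19}$$

*Estimates.* We maintain every $\hat r_i(u_k)$ to within $t$. For a row in $P_j$, compute $\hat r_i(y)$ exactly. For any other row, use the value $\hat r_i(z_o)$ stored at its last refresh. Since $y=2z_j-z_{j-1}$, Lemma 2(a) shows that this value is within $t/2$ of $\hat r_i(y)$.

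It remains to estimate $\langle c_i,u_k-y\rangle$ to within $t/2$. Round $k$ down successively to each of the shifted grids, stopping at $0$. This writes $[0,k]$ as a concatenation of at most $1+\log_2T$ cells. Each cell is used for an interval of values of $k$.

Let $\theta=t/(2+2\log_2T)$. We ignore a cell whose displacement $x$ has $\|x\|\le\theta$. Otherwise, sample a coordinate $\iota$ with probability $x_\iota^2/\|x\|^2$. The estimator $c_{i\iota}\|x\|^2/x_\iota$ has mean $\langle c_i,x\rangle$ and variance at most $\|x\|^2$. The median of $\ell^2$ means, each of $O(\|x\|^2/\theta^2)$ samples, is within $\theta$ for all $i$ except with probability $e^{-\Omega(\ell^2)}$. Beyond $O(n)$ work to read $x$, this costs $\lesssim m\|x\|^2$.

Updating all $m$ estimates when such a cell enters or leaves the concatenation also costs $\lesssim m\|x\|^2$. By (19), the expected total is $\lesssim m\Omega$.

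*Skipping.* Keep a list of the following terms:

1. all terms other than penalty terms;
2. the penalty terms $(h,i)$ whose estimate is at least $(h-1)t$;
3. the remaining penalty terms with $\alpha_\beta\ne0$.

Every unlisted term has $g_\beta=0$. The waiting time until a listed index is drawn is geometric, and that index is uniform on the list. So we can jump directly to the next listed step, and we update the estimates only after such steps.

Store each row's terms in a balanced tree ordered by level, and keep one more tree over the rows with the counts of listed terms. Drawing a term, moving a term, and changing one row's estimate then cost $O(\ell)$ each. These trees are built once per stage, at a separate cost $\lesssim mn$. Changes made during a call are undone at its end. By Lemma 2, the stored values also identify $\lesssim n$ terms that include all those with a nonzero initial $\alpha_\beta$.

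There are $\lesssim n$ terms of the first kind. Terms of the second kind satisfy $\hat r_i(u_k)\ge(h-2)t$. By Lemma 2(c), (16) and (17), the expected number of steps of these two kinds is

$$\lesssim\frac1M\sum_{k<T}\big(n+\mathbb EF(u_k)\big)\lesssim n .$$

A term of the third kind either had $\alpha_\beta\ne0$ initially or has been drawn as a term of the second kind. The expected number of such terms is $\lesssim n$. Since $T/M\le2\ell^3$, so is the expected number of steps on them. Each listed step costs $\lesssim n$ operations, which proves the cost bound. ∎

**Proof (Theorem 8).** There are $O(\ell)$ stages. In each, drawing the samples $\phi_h$ and building their trees costs $\lesssim mn$. By Theorem 5 and Lemma 6, tests and refreshes have expected cost $\lesssim mn+Nn$.

By (7) and (9), the numbers $\Omega_j$ sum to at most $1.01\mathcal E\lesssim n$, even if a final discarded step is included. Theorems 5 and 7 then bound the expected cost of all calls to Algorithm 2 by $\lesssim Nn^2+mn$. Since $N\le B\max\{1,R/(\epsilon\sqrt n)\}$, the expected cost up to the first bad event or simulation error is

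$$\lesssim mn+n^{3/2}R/\epsilon .$$

By Lemma 1, Lemma 6 and Theorem 7, such an event or error occurs with probability at most $2^{O(\ell)}e^{-\Omega(\ell^2)}\le1/4$. In their absence, Theorem 3 shows that every stage succeeds.

Cut the run off at four times the bound on its expected cost. By Markov's inequality, it succeeds with probability at least $1/2$. An output can be checked in $O(mn)$ operations, and repeating until success gives (8). ∎
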